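# A sharp threshold for the disappearance of cycle eigenvalues in perturbed block-cyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering of block-cyclic graphs relies on the eigenvalues of the transition matrix located at the $k$-th roots of unity. We determine how small a perturbation can make them disappear. Suppose that each of the $n$ nodes of a weighted graph sends a fraction at most $\epsilon=c\log n/n$ of its weight outside the next block. For $2\le j\le k$, the smallest possible modulus of the $j$-th eigenvalue converges to $\max\{0,1-ck/(k-d)\}^{1/k}$, where $d$ is the largest divisor of $k$ below $j$. In particular, the least perturbation that sends all nontrivial eigenvalues to zero is $(1-1/k+o(1))\log n/n$. For spectra with a bounded number of outliers, we also prove a perturbation bound of the form $C\epsilon\exp(n\epsilon/\kappa)$ below the threshold, with the optimal constant $\kappa$. The extremal graphs are built explicitly from Faber polynomials.

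**keywords:** Spectral clustering, cyclic graph, directed graph, periodic Markov chain, eigenvalue perturbation, Faber polynomials.

## 1 Introduction

In some directed networks, the nodes fall into $k$ groups and the edges lead from each group to the next one around a cycle. The random walk on such a block-cyclic graph is periodic, so its transition matrix has every $k$-th root of unity as an eigenvalue. Van Lierde, Chow and Delvenne [1] call these the *cycle eigenvalues*. Their Block-Cyclic Spectral (BCS) clustering algorithm computes the $k$ eigenvalues of largest modulus and clusters the entries of the corresponding eigenvectors.

The algorithm is meant for graphs in which some edges violate the cyclic pattern. It is justified in [1] by a first-order perturbation bound, whose remainder depends on the graph in an unspecified way. This shows that the cycle eigenvalues of a given graph survive a sufficiently small perturbation, but it does not say what is sufficiently small. Since the method makes no regularity assumption on the graph, it is natural to ask the following question.

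> What is the smallest perturbation that can remove the cycle eigenvalues of a block-cycle with $n$ nodes, and which of them are the easiest to remove?

In this paper, we answer this question, including the leading constant. We measure the perturbation by the largest fraction $\epsilon$ of its weight that a node sends outside the next block. Let $d<k$ be a divisor of $k$ and let $0\le\theta<1$. The least perturbation that pushes the whole spectrum, except for the $d$-th roots of unity, into the disc of radius $\theta$ is asymptotically
$$
\Big(1-\frac dk\Big)(1-\theta^k)\,\frac{\log n}{n}.
$$
The cycle eigenvalues that resist form a group, so the number of eigenvalues that can be lost is governed by the divisors of $k$. We also find the worst-case displacement below the threshold. When the spectrum has a bounded number of outliers, the displacement is $O(\epsilon)$ for $\epsilon=O(1/n)$, and it then grows exponentially with $n\epsilon$.

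The paper is organized as follows. Section 2 reviews related results. Section 3 presents the perturbation bound, and section 4 presents graphs that attain it. Section 5 deduces the thresholds for the eigenvalues used in clustering. The proofs are given in the appendix.

## 2 Related work

In this section, we review known bounds for nearly periodic graphs and earlier constructions of nonnegative matrices with a prescribed spectrum.

### 2.1 Spectra of nearly periodic graphs

Besides [1], Klymko and Sanders [2] use eigenvalues near the roots of unity to detect cyclic structure. Lange, Liu, Peyerimhoff and Post [3], and recently Vadhan and Zhang [4], prove Cheeger inequalities for periodicity. These do not depend on $n$, but they concern a Hermitian rotated Laplacian and do not locate the eigenvalues of the transition matrix $P$.

Bounds for $P$ itself follow from resolvent estimates for power-bounded matrices, because the $\ell^\infty$ norm of $(\zeta I-P)^{-1}$ is at least $1/(2\epsilon)$ at every $k$-th root of unity $\zeta$ outside the spectrum. Zarouf's sharpening [6] of an inequality of Davies and Simon [5] yields an eigenvalue within $O(n^{3/2}\epsilon)$ of $\zeta$. Szehr's estimate [7] is linear in $n$ at a fixed distance from the spectrum, so the cycle eigenvalues survive when $\epsilon=o(1/n)$. These estimates need no assumption on the other eigenvalues, but they give no information when $n\epsilon\to\infty$, which is where our thresholds lie.

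### 2.2 Nonnegative matrices with prescribed spectrum

The closest earlier work is that of Mehta and Schulman [8] on nearly disconnected graphs. They show that the edge expansion of a doubly stochastic matrix is at least $(1-\operatorname{Re}\lambda)/(35n)$, where $\lambda$ is the nontrivial eigenvalue with largest real part. They also construct such matrices with spectrum $\{1,0,\dots,0\}$ and expansion at most $n^{-1/2}$. Mehta's thesis [9] studies Hessenberg matrices of Toeplitz type with this spectrum, and we borrow that shape as a starting point. These works do not treat periodicity.

Links between Hessenberg realizations and $N$-th roots of a characteristic polynomial appear in the work of Laffey, Loewy and Šmigoc [10]. We also use three classical devices: the recurrence for Faber polynomials [11], the loop measure, which weights closed walks by the inverse of their length [12], and stochastic matrices defined through their own powers, as in Neuts' theory [13].

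## 3 Perturbation bound for block-cycles

In this section, we bound the displacement of the cycle eigenvalues. We consider weighted directed graphs $G=(V,E,W)$ with $n$ nodes and positive out-degrees. Self-loops are allowed. The transition matrix is $P_{uv}=W_{uv}/\sum_wW_{uw}$. Its eigenvalues are counted with algebraic multiplicity and ordered so that $1=|\lambda_1|\ge\dots\ge|\lambda_n|$. We write $\Omega_k$ for the group of $k$-th roots of unity, where $k\ge2$. Logarithms are natural.

**Definition 1 (Perturbed block-cycle).** Let $\tau:V\to\mathbb Z/k\mathbb Z$ partition the nodes into $k$ non-empty blocks. An edge $(u,v)$ is *perturbing* if $\tau(v)\ne\tau(u)+1$. The graph is an *$\epsilon$-perturbed block-cycle of $k$ blocks* if, for some such $\tau$,
$$
\sum_{v:\ \tau(v)\neq\tau(u)+1}P_{uv}\le\epsilon\qquad\text{for all }u\in V.
$$

The perturbation parameter $\rho$ of [1], which bounds the relative increase of the out-degrees, gives $\epsilon=\rho/(1+\rho)$.

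**Definition 2 (Displacement).** For a non-empty set $Z\subseteq\Omega_k\setminus\{1\}$, let
$$
\Delta(Z)=\min\{|\zeta-\lambda|:\ \zeta\in Z,\ \lambda\in\operatorname{spec}(P)\},
$$
and let $d(Z)$ be the largest divisor $d$ of $k$ such that $\Omega_d\cap Z=\emptyset$.

For instance, $d(\Omega_k\setminus\{1\})=1$, while $d(\{e^{2\pi i/k}\})=k/p$, where $p$ is the smallest prime factor of $k$. Throughout the paper, we write
$$
\kappa(d,\theta)=\Big(1-\frac dk\Big)(1-\theta^k).
$$

Spectral clustering is applied when the spectrum consists of a few outliers and a bulk contained in a smaller disc. Our bound assumes nothing else.

**Theorem 1.** *Let $k\ge2$, $K\ge1$ and $0\le\theta<1$. There is a constant $C=C(k,K,\theta)$ with the following property. Let $\epsilon>0$, and let $G$ be an $\epsilon$-perturbed block-cycle of $k$ blocks with at most $K$ eigenvalues of modulus greater than $\theta$. Then, for every non-empty $Z\subseteq\Omega_k\setminus\{1\}$,*
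$$
\min\Big\{\Delta(Z),\frac1{\log n}\Big\}\le C\,\epsilon\,\exp\Big(\frac{n\epsilon}{\kappa(d(Z),\theta)}\Big).\tag{1}
$$

The bound has no remainder term, and it involves neither the degrees nor the conditioning of the eigenvectors. If $\epsilon\le c\log n/n$ with $c<\kappa(d(Z),\theta)$, its right-hand side is $o(1/\log n)$, so for large $n$ it bounds $\Delta(Z)$ itself.

The proof counts closed walks, and this explains the two factors in $\kappa$. If the roots in $Z$ are displaced by $\Delta$, then the closed walks whose length is not a multiple of $k$ have loop measure at least about $(1-d/k)\log(\Delta/\epsilon)$. Each of them uses a perturbing edge. The measure that the perturbing edges can supply is at most $\epsilon$ times the trace of the Green function, and this trace is at most about $n/(1-\theta^k)$.

## 4 Spectral properties of extremal block-cycles

In this section, we show that the exponential factor in (1) is necessary, with the same constant $\kappa$. The spectrum of the examples is known exactly.

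**Theorem 2.** *Let $d<k$ be a divisor of $k$ and let $0\le\theta<1$. There is a constant $C=C(k,\theta)$ such that, for all sufficiently large $n$ and all $\delta$ with $(\log n)^3/n\le\delta\le1-\theta$, there is an $\epsilon$-perturbed block-cycle of $k$ blocks with $n$ nodes and*
$$
\epsilon\le\frac{\kappa(d,\theta)\log(n\delta)+C\sqrt{\log n}}{n},\tag{2}
$$
*whose spectrum consists of*

1. *the $d$ points of $\Omega_d$,*
2. *the $k-d$ points $(1-\delta)\zeta$ with $\zeta\in\Omega_k\setminus\Omega_d$,*
3. *$n-k$ eigenvalues in $\{0\}\cup\theta\,\Omega_k$.*

The graph is a long path of cells, each consisting of one node from every block. A random walker repeats its current cell with probability about $\theta^k$, and otherwise it usually moves to the next cell. Occasionally it jumps backwards, and the lengths of these jumps are spread evenly over all logarithmic scales.

With $d=1$, $\theta=0$ and $\delta=1$, every node sends all but a fraction $(1-1/k+o(1))\log n/n$ of its weight to the next block. Yet the spectrum is $\{1,0,\dots,0\}$, the same as for the complete graph with self-loops.

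The eigenvectors deteriorate before the eigenvalues visibly move. Let $f$ be a stationary distribution, let $Pv=\lambda v$ and let $\zeta\in\Omega_k$. For the stationary walk $(X_t)$, we have $\zeta^{-\tau(X_0)}=\zeta\cdot\zeta^{-\tau(X_1)}$ with probability at least $1-\epsilon$. Multiplying by $v_{X_1}$ and taking expectations gives
$$
|\lambda-\zeta|\,\Big|\sum_uf_u\zeta^{-\tau(u)}v_u\Big|\le2\epsilon\|v\|_\infty .
$$
Now take $\delta=n^{-a}$ with $0<a<1$ in Theorem 2. There are $k$ outliers, and they converge to the roots of unity. However, for each displaced outlier, Fourier inversion shows that the stationary average of $v$ over every block is $O(\epsilon/\delta)\|v\|_\infty=o(\|v\|_\infty)$. Hence $v$ is not uniformly close to a vector that is constant on blocks.

We do not require the underlying block-cycle to be strongly connected. This can be arranged by adding a small weight to all edges between consecutive blocks, which does not increase $\epsilon$ and moves the spectrum arbitrarily little.

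## 5 Application to the eigenvalues used in clustering

In this section, we combine the two previous theorems. The first statement below makes no assumption on the spectrum.

**Theorem 3.** *Fix $k\ge2$ and $c>0$. Let $\mathcal G_n$ be the set of $(c\log n/n)$-perturbed block-cycles of $k$ blocks with $n$ nodes.*

1. *Let $2\le j\le k$, and let $d_j$ be the largest divisor of $k$ smaller than $j$. Then*
$$
\lim_{n\to\infty}\ \inf_{G\in\mathcal G_n}|\lambda_j|=\max\Big\{0,\ 1-\frac{ck}{k-d_j}\Big\}^{1/k}.\tag{3}
$$
2. *Fix $K\ge k$, $0\le\theta<1$ and a non-empty $Z\subseteq\Omega_k\setminus\{1\}$, and put $\kappa=\kappa(d(Z),\theta)$. Consider the supremum of $\Delta(Z)$ over the graphs in $\mathcal G_n$ with at most $K$ eigenvalues of modulus greater than $\theta$. It equals $n^{-1+c/\kappa+o(1)}$ if $c<\kappa$, and it is bounded away from zero as $n\to\infty$ if $c>\kappa$.*

For $j=2$, equation (3) gives the largest spectral gap that a nearly periodic Markov chain can have. For $j=k$, it describes the last eigenvalue used by BCS clustering. This eigenvalue is bounded away from zero if $c<1-1/p$, where $p$ is the smallest prime factor of $k$. By Theorem 2, it can be exactly zero if $c>1-1/p$. Table 1 lists the critical values for seven, eight and nine blocks.

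| | $\lambda_2$ | $\lambda_3$ | $\lambda_4$ | $\lambda_5,\dots,\lambda_k$ |
|---|---|---|---|---|
| $k=7$ | $6/7$ | $6/7$ | $6/7$ | $6/7$ |
| $k=8$ | $7/8$ | $3/4$ | $3/4$ | $1/2$ |
| $k=9$ | $8/9$ | $8/9$ | $2/3$ | $2/3$ |

*Table 1: Critical value of $c$ above which $\lambda_j$ can vanish.*

## 6 Conclusion

We determined the least perturbation that pushes the cycle eigenvalues of a block-cycle into the bulk of the spectrum. It has order $\log n/n$, and its constant depends only on the radius of the bulk and on the divisors of the number of blocks. Below this threshold, the worst-case displacement exceeds the size of the perturbation by a factor exponential in $n\epsilon$.

These are worst-case results, and they are consistent with the good performance reported in [1] on stochastic blockmodels. Theorem 1 covers unweighted graphs, but our extremal graphs are weighted, and we leave the threshold for unweighted graphs open. It would also be interesting to let the number of blocks or the number of outliers grow with $n$.

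## Appendix

We prove Theorems 1, 2 and 3 in turn.

### Theorem 1 (Persistence of cycle eigenvalues)

*If at most $K$ eigenvalues have modulus greater than $\theta$, then (1) holds.*

**Proof.** Implied constants depend only on $k,K,\theta$. Write $d=d(Z)$ and $\Delta=\Delta(Z)$. If $\epsilon\ge\log n/n$, the right-hand side of (1) is at least $C\log n$. We may therefore assume that $\epsilon<\log n/n$, and also that $\Delta>0$. Put
$$
s_t=\operatorname{tr}P^t\ge0,\qquad T=\lfloor1/\epsilon\rfloor,\qquad \Lambda=\sum_{1\le t\le T,\ k\nmid t}\frac{s_t}{t}.
$$

*Step 1: upper bound on $\Lambda$.* Let $B$ be the matrix obtained from $P$ by keeping only the perturbing entries. If $k\nmid t$, every closed walk of length $t$ uses a perturbing edge. Summing over the position of this edge gives
$$
s_t\le t\operatorname{tr}(BP^{t-1})\le tn\epsilon\qquad(k\nmid t).\tag{4}
$$
Stopping a walk at its first visit to $u$ shows that $\sum_{t=0}^{T-1}(P^t)_{vu}\le\sum_{t=0}^{T-1}(P^t)_{uu}$. Hence
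$$
\Lambda\le\sum_{u,v}B_{uv}\sum_{t=0}^{T-1}(P^t)_{vu}\le\epsilon\sum_{t=0}^{T-1}s_t .
$$
We have $s_t\le K+n\theta^t$ for all $t$. For $k\nmid t$, combining this with (4) gives $s_t\le K+n\sqrt{t\epsilon\theta^t}$. Therefore
$$
\Lambda\le K+\frac{n\epsilon}{1-\theta^k}+O(n\epsilon^{3/2})=\frac{n\epsilon}{1-\theta^k}+O(1).\tag{5}
$$

*Step 2: lower bound at one scale.* Choose $C_0=C_0(\theta)$ such that $n\theta^t\le1/t$ for $t\ge C_0\log n$. Let $M$ be a power of two with
$$
M\ge M_0:=\max\{2/\Delta,\ C_0\log n\}.
$$
Call an eigenvalue an outlier if its modulus exceeds $\theta$. For $\zeta\in\Omega_k$, let $m(\zeta)$ be the number of outliers within distance $1/M$ of $\zeta$. Then $m(1)\ge1$, and $m(\zeta)=0$ for $\zeta\in Z$. Define
$$
\eta_M=\frac1M+\sum_{\lambda\text{ outlier}}\ \sum_{\zeta\in\Omega_k\setminus\{\lambda\}}\min\Big\{M|\lambda-\zeta|,\frac1{M|\lambda-\zeta|}\Big\}.
$$
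The sum of $\eta_M$ over all powers of two is $O(1)$.

For $|w|\le1$, the sum $\sum_{M\le t<2M}w^t/t$ equals $\log2+O(1/M+M|1-w|)$. By partial summation, it is also $O(1/(M|1-w|))$. We apply these estimates with $w=\lambda/\zeta$ for each outlier $\lambda$. The other eigenvalues contribute at most $1/t$ to $s_t$ in modulus, so
$$
g(\zeta):=\sum_{M\le t<2M}\frac{s_t}{t}|1-\zeta^t|^2=2\log2\,\big(m(1)-m(\zeta)\big)+O(\eta_M).\tag{6}
$$

Suppose that $\eta_M$ is small enough for the error in (6) to be at most $1/10$. Since $s_t\ge0$, we have
$$
g\ge0\qquad\text{and}\qquad g(\zeta\zeta')\le2g(\zeta)+2g(\zeta').
$$
As $m$ takes integer values, the first inequality gives $m(\zeta)\le m(1)$. The second shows that $H=\{\zeta:m(\zeta)=m(1)\}$ is closed under multiplication. Thus $H$ is a subgroup of $\Omega_k$ disjoint from $Z$, and $|H|\le d$. It follows that
$$
\sum_{M\le t<2M,\ k\nmid t}\frac{s_t}{t}=\frac1{2k}\sum_{\zeta\in\Omega_k}g(\zeta)\ge\Big(1-\frac dk\Big)\log2-O(\eta_M).\tag{7}
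$$
If $\eta_M$ is not small, (7) holds with a larger implied constant, because its left-hand side is nonnegative.

*Step 3: summation.* Summing (7) over the powers of two in $[M_0,T/2]$ gives
$$
\Lambda\ge(1-d/k)\log(T/M_0)-O(1),
$$
which also holds if there are no such powers. Comparing with (5), we obtain $1/M_0=O\big(\epsilon\exp(n\epsilon/\kappa(d,\theta))\big)$. This is (1). ∎

### A family of polynomials

The following lemma describes a chain that moves forward with probability $1-O(\log N/N)$, returns from its last state by a long jump, and has no nonzero eigenvalue other than $1$.

**Lemma 1.** *Let $N$ be sufficiently large and put $L=\lfloor N/\log^2N\rfloor$. There are real polynomials $u_0,\dots,u_N$ with $\deg u_j=j$ and $u_j(1)=1$, numbers $p_j>0$ and $\beta_{j,m}\ge0$, and a probability vector $(\nu_m)$ supported on $N/2<m\le3N/4$, such that:*

*(a) $y\,u_j=p_ju_{j+1}+\sum_{m=1}^{j+1}\beta_{j,m}u_{j+1-m}$ for $0\le j<N$;*

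*(b) $u_N-\sum_m\nu_mu_{N-m}$ is a positive multiple of $y^{N-1}(y-1)$;*

*(c) $\beta_{j,j+1}=O(1/N)$, $\beta_{j,m}=O(1/(Nm))$ for $m\le j$, and $p_j=1-O(\log N/N)$;*

*(d) $\beta_{j,m}\le(1+O(1/\log N))/(Nm)$ for $m\le\min\{j,L\}$;*

*(e) $\sum_m|\nu_{m+1}-\nu_m|=O(\log N/N)$.*

**Proof.** Let $\Phi(y)=y+O(1)$ be a formal Laurent series in $1/y$, with compositional inverse $\Psi(w)=w+\sum_{m\ge1}b_mw^{1-m}$. Its Faber polynomial $F_j$ is the polynomial part of $\Phi^j$. The change of variables formula for residues gives
$$
[y^{-1}]\Phi^j=[w^{-1}]\,w^j\Psi'(w)=-jb_{j+1}.\tag{8}
$$
Taking polynomial parts in $y\Phi^j=\Psi(\Phi)\Phi^j$ then gives the classical recurrence
$$
yF_j=F_{j+1}+\sum_{m=1}^jb_mF_{j+1-m}+(j+1)b_{j+1}.\tag{9}
$$

Take $\Phi(y)=y(1-1/y)^{1/N}$, so that $F_N=y^{N-1}(y-1)$ and $b_1=1/N$. The binomial series and (8) give
$$
F_j(1)=\prod_{i=1}^j\Big(1-\frac{j}{Ni}\Big),\qquad b_m=\frac{F_{m-1}(1)}{Nm}.
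$$
Put $r=N^{-1/N}$. For $1\le j<N$, the factors with $i\ge2$ have product $\asymp j^{-j/N}$, and $1\le(N/j)^{j/N}\le e^{1/e}$. Hence
$$
F_j(1)\asymp(1-j/N)\,r^j\qquad(0\le j<N).\tag{10}
$$

We now modify $\Phi$ to remove the factor $1-j/N$. Let $c_m=\gamma r^m/N$ for $N/2<m\le3N/4$, and $c_m=0$ otherwise. By (10), we can fix an absolute constant $\gamma>0$ such that $c_m\le Nb_m$ for all $m\le N$. Put
$$
\tilde\Phi=\Phi+\frac1N\sum_mc_m\Phi^{1-m}.
$$
A product of two correction terms lowers the degree by more than $N$. The inverse of $\tilde\Phi$ is therefore $\Psi(w)-\frac1N\Psi'(w)\sum_mc_mw^{1-m}+O(w^{-N})$. For the same reason, for $j,m\le N$, the Faber polynomials of $\tilde\Phi$ and the coefficients of its inverse are exactly
$$
\tilde F_j=F_j+\frac jN\sum_{i\le j}c_iF_{j-i},\qquad
\tilde b_m=b_m-\frac{c_m}{N}+\frac1N\sum_{i<m}(i-1)b_ic_{m-i}.\tag{11}
$$
Thus $0\le\tilde b_m=O(r^m/(Nm))$ for $m\le N$, and $\tilde b_m=b_m\le1/(Nm)$ for $m\le N/2$.

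Let $h_j=\tilde F_j(1)$. We claim that $h_j\asymp r^j$ for $0\le j\le N$. The upper bound follows from (10) and (11). For $j\le3N/4$, the lower bound follows from $h_j\ge F_j(1)$. For $j>3N/4$, the first sum in (11), evaluated at $1$, has $N/4+O(1)$ nonzero terms, each of order $r^j/N$. This proves the claim.

Define
$$
u_j=\frac{\tilde F_j}{h_j},\qquad p_j=\frac{h_{j+1}}{h_j},\qquad \nu_m=\frac{c_mh_{N-m}}{h_N},
$$
$$
\beta_{j,m}=\frac{\tilde b_mh_{j+1-m}}{h_j}\quad(m\le j),\qquad
\beta_{j,j+1}=\frac{(j+1)\tilde b_{j+1}}{h_j}.
$$
Then (a) is the recurrence (9) for $\tilde\Phi$. Since $\tilde F_i=F_i$ for $i\le N/2$, (b) is (11) with $j=N$. Evaluating (b) at $1$ gives $\sum_m\nu_m=1$.

The bounds on $\beta_{j,m}$ in (c) follow from $h_j\asymp r^j$, and evaluating (a) at $1$ gives the estimate of $p_j$. This estimate implies $h_{j+1-m}/h_j=1+O(1/\log N)$ for $m\le\min\{j,L\}$, which proves (d). Finally, $\nu_m=O(1/N)$, and within the support $\nu_{m+1}/\nu_m=r/p_{N-m-1}=1+O(\log N/N)$. This proves (e). ∎

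### Theorem 2 (Existence of extremal block-cycles)

*There is a perturbed block-cycle with $n$ nodes that satisfies (2) and has the spectrum listed in section 4.*

**Proof.** Implied constants depend only on $k$ and $\theta$, and all estimates are uniform in $\delta$. Put
$$
q=\theta^k,\quad\mu=1-\delta,\quad\ell=\Big\lfloor\frac n{\sqrt{\log n}}\Big\rfloor,\quad N=\Big\lfloor\frac{n-1-\ell k/d}{k}\Big\rfloor,\quad D=kN+\ell,
$$
and apply Lemma 1 with this $N$. We first build a stochastic matrix $Q$ on $\{0,\dots,D\}$ that has the required nonzero spectrum and satisfies (2) in every row except the last. We then repair the last row.

*Step 1: polynomial identities.* Define $Y(x)=(x^k-q)/(1-q)$ and, with the convention $0^0=1$,
$$
A(x)=\frac1{1-q}\Big(\mu^k-q+(1-\mu^d)\sum_{t=1}^{k/d}\mu^{d(t-1)}x^{k-dt}\Big).
$$
Summing the geometric series gives
$$
(1-q)(Y-A)=(x^d-1)\,\frac{x^k-\mu^k}{x^d-\mu^d}.\tag{12}
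$$
Since $\mu\ge\theta$ and $A(1)=1$, the polynomial $A$ is the generating function of a random variable $\xi\in\{0,d,\dots,k-d\}$. It satisfies
$$
\Pr(\xi\ne0)=O(\delta),\qquad\Pr(\xi=k-d)\ge\delta,\qquad\Pr(\xi=k-2d)\ge\delta\mu^d.\tag{13}
$$
Let $S_m$ be the sum of $m$ independent copies of $\xi$.

The polynomial $U_j=A^ju_j(Y/A)$ has degree $kj$, and $U_j(1)=1$. Substituting $y=Y/A$ in Lemma 1(a) and multiplying by $(1-q)A^{j+1}$ gives
$$
x^kU_j=qU_j+(1-q)p_jU_{j+1}+R_j,\qquad
R_j=(1-q)\sum_{m,\sigma}\beta_{j,m}\Pr(S_m=\sigma)\,x^\sigma U_{j+1-m}.
$$

We share the terms of $R_j$ among the $k$ nodes of a cell. Write $R_j=kx^{k-1}R_j'+R_j''$, where $R_j''$ consists of the terms $(m,\sigma)$ with $\sigma<k-1$. For $0\le j<N$ and $0\le s<k$, put $\alpha_{j,s}=1-sR_j'(1)=1-O(\log N/N)$ and
$$
v_{kj+s}=\frac{x^sU_j-sx^{s-1}R_j'}{\alpha_{j,s}}.
$$
For $0\le i\le\ell$, put $v_{kN+i}=x^iU_N$. Every term of $R_j$ has degree at most $(k-1)m+k(j+1-m)\le kj+k-1$, so $\deg R'_j\le kj$. Hence $\deg v_i=i$ and $v_i(1)=1$ for all $i$, and $v_{kj}=U_j$. Direct substitution gives
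$$
\begin{aligned}
\alpha_{j,s}\,xv_{kj+s}&=\alpha_{j,s+1}v_{kj+s+1}+x^sR_j'\qquad(s<k-1),\\
\alpha_{j,k-1}\,xv_{kj+k-1}&=(1-q)p_jv_{k(j+1)}+qv_{kj}+x^{k-1}R_j'+R_j'',\\
xv_i&=v_{i+1}\qquad(kN\le i<D).
\end{aligned}\tag{14}
$$
Moreover, Lemma 1(b) gives
$$
xv_D=\chi+\sum_m\nu_m\,x^{\ell+1}A^mv_{k(N-m)},\tag{15}
$$
where $\chi$ is a positive multiple of $x^{\ell+1}Y^{N-1}(Y-A)$ and has degree $D+1$.

*Step 2: the stochastic matrix.* Define $Q$ by
$$
xv_i\equiv\sum_{i'=0}^DQ_{ii'}v_{i'}\pmod\chi .
$$
This is the matrix of multiplication by $x$ on $\mathbb R[x]/(\chi)$, so its eigenvalues are the roots of $\chi$. By (12), these are the $k$ points in items 1 and 2 of the theorem, together with points of $\{0\}\cup\theta\Omega_k$. Evaluating at $x=1$ shows that the rows of $Q$ sum to $1$. Comparing degrees shows that $Q_{ii'}=0$ for $i'>i+1$.

A term $x^tv_{i'}$ in (14) or (15) contributes row $i'$ of $Q^t$. It can be read as an instruction to jump to $i'$ and then run the walk for $t$ steps. In row $i=kj+s$, the term $(m,\sigma)$ has $i'=k(j+1-m)$ and $t=\sigma-(k-1)+s\ge0$. Since $\sigma\le(k-1)m$,
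$$
i'+t\le i+1-m\le i,\qquad i'+t\equiv i+1+\sigma\pmod k.\tag{16}
$$
In row $i=D$, a term with $S_m=\sigma$ has $i'=k(N-m)$ and $t=\ell+1+\sigma$. The same congruence holds, and $i'+t\le kN-m+\ell+1<kN$ because $m>N/2$.

Each step increases the index by at most one, so in both cases the $t$ steps use only rows with index less than $i$. By induction on $i$, all entries of $Q$ are nonnegative. Since $d\mid\sigma$, the same induction shows that every edge increases the index by $1$ modulo $d$. We also see that the last row is supported on $\{0,\dots,kN-1\}$.

*Step 3: the perturbation in the rows $i<D$.* Let $\tau(i)=i\bmod k$, and let $\epsilon_i$ be the perturbing mass of row $i$. Only the terms coming from $R_j$ can contribute to it, so Lemma 1(c) gives $\epsilon_i=O(\log N/N)$.

We refine this estimate. The terms with $m>L$ or $m=j+1$ have total weight $O(\log\log N/N)$. Any other term has $t\le kL$, so its $t$ steps include a perturbing edge with probability $O(1/\log N)$. When they do not, (16) shows that the walk ends in the correct block exactly when $k\mid\sigma$. The terms of $R_j'$ have weights $\frac{1-q}{k}\beta_{j,m}\Pr(S_m=\sigma)$. Hence, by Lemma 1(d),
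$$
\epsilon_i\le\frac{1-q}{kN}\sum_{m\le L}\frac{\Pr(k\nmid S_m)}m+O\Big(\frac1N\Big)\sum_{m\ge1}\frac{\Pr(0<S_m<k)}m+O\Big(\frac{\log\log N}N\Big),\tag{17}
$$
where the second sum accounts for $R_j''$.

If $0<S_m<k$, then between $1$ and $k-1$ summands of $S_m$ are nonzero. For $0<b\le1$ and $h\ge1$, we have $\sum_{m\ge h}\frac1m\binom mhb^h(1-b)^{m-h}=1/h$. So the second sum in (17) is $O(1)$.

For the first sum, note that $A(\zeta)=1$ for $\zeta\in\Omega_d$. For $\zeta\in\Omega_k\setminus\Omega_d$, (13) gives
$$
\delta(1-\operatorname{Re}\zeta^{-d})\le|1-A(\zeta)|=O(\delta).
$$
For $|w|\le1$ and $w\ne1$, we have $\sum_{m\le L}w^m/m=-\log(1-w)+O(1/(L|1-w|))$. Since $L\delta\ge1$, it follows that
$$
\sum_{m\le L}\frac{\Pr(k\nmid S_m)}m=\frac1k\sum_{\zeta\in\Omega_k\setminus\Omega_d}\ \sum_{m\le L}\frac{1-\operatorname{Re}(A(\zeta)^m)}{m}=\Big(1-\frac dk\Big)\log(L\delta)+O(1).
$$
As $kN=n(1-O(1/\sqrt{\log n}))$, inequality (17) gives the bound (2) for every row $i<D$.

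*Step 4: the blocks reached from the last row.* Let $\mathbf e_i$ denote the unit row vectors. The last row of $Q$ is
$$
\varphi=\sum_m\nu_m\,\mathbf e_{k(N-m)}A(Q)^mQ^{\ell+1}.
$$
For $a\in d\mathbb Z/k\mathbb Z$, let $\pi_a$ be the mass that $\varphi$ gives to block $D+1+a$. These $k/d$ numbers sum to $1$ by Step 2. We show that they are asymptotically equal. We first prove that $\|\varphi Q^d-\varphi\|_1=o(1)$, distinguishing two cases.

Suppose that $\mu\ge1/\log n$. Then $b=\delta\mu^d$ satisfies $Nb\to\infty$, as one sees by treating $\mu\ge1/2$ and $\mu<1/2$ separately. By (13), $\xi$ can be sampled so that, with probability $2b$, it is a fair choice between $k-2d$ and $k-d$. For $m>N/2$, the number $h$ of fair choices in $S_m$ tends to infinity in probability, uniformly in $m$. Conditionally on $h$ and on the other summands, the laws of $S_m$ and $S_m+d$ are at total variation distance $O((h+1)^{-1/2})$. So the coefficients of $(x^d-1)A^m$ have $\ell^1$ norm $o(1)$. This suffices because $Q$ is stochastic.

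Suppose instead that $\mu<1/\log n$. Then $q=o(1)$ and $\Pr(\xi=k-d)=1-o(1)$. By (14), the walk goes from $k(j-1)$ to $kj$ in $k$ steps with probability $1-o(1)$. Hence $\|\mathbf e_{k(j-1)}A(Q)Q^d-\mathbf e_{kj}\|_1=o(1)$, uniformly in $1\le j\le N$. Up to an error $o(1)$, multiplying $\varphi$ by $Q^d$ therefore replaces $\nu_m$ by $\nu_{m+1}$, and Lemma 1(e) applies.

Now a walk of $d$ steps started from $\varphi$ does not reach $D$, so it uses a perturbing edge with probability $o(1)$. It follows that $\pi_{a+d}=\pi_a+o(1)$, and hence $\pi_a=d/k+o(1)$ for every $a$.

*Step 5: repair of the last row.* Replace the path $kN+1,\dots,D$ by $k/d$ parallel paths. Their nodes are the pairs $(i,a)$ with $a\in d\mathbb Z/k\mathbb Z$, and we set $\tau(i,a)=i+a$. Identify node $kN$ with $(kN,0)$. The transitions are as follows.

- From $(i,0)$ with $i<D$, move to $(i+1,0)$ with probability $\pi_0^{1/\ell}$. Otherwise move to $(i+1,a)$, where $a\ne0$ is chosen with probability $\pi_a/(1-\pi_0)$.
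- From $(i,a)$ with $a\ne0$ and $i<D$, move to $(i+1,a)$.
- From $(D,a)$, move according to $\varphi$ conditioned on block $D+1+a$.

Among these transitions, only the changes of path are perturbing. By Step 4, their probability is $1-\pi_0^{1/\ell}=O(1/\ell)=O(\sqrt{\log n}/n)$. So the new transition matrix $P$ satisfies (2) in every row.

For both $P$ and $Q$, the nodes beyond $kN$ induce an acyclic graph that is entered only from $kN$. In both cases, a walker leaving $kN$ returns to $\{0,\dots,kN-1\}$ exactly $\ell+1$ steps later, with law $\varphi$. Eliminating these nodes from $I-zP$ and from $I-zQ$ therefore gives the same Schur complement, and the eliminated blocks have determinant $1$. Hence $P$ and $Q$ have the same nonzero eigenvalues.

The graph now has $kN+1+\ell k/d\le n$ nodes. To reach exactly $n$, split node $kN$ into copies that lie in the same block, have the same outgoing row and share its incoming weight. This preserves (2) and adds only zero eigenvalues. Taking $W=P$ completes the proof. ∎

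### Theorem 3 (Thresholds for cycle eigenvalues)

*The limit (3) holds, and the worst-case displacement has a transition at $c=\kappa(d(Z),\theta)$ as stated in section 5.*

**Proof.** For the first claim, let $\theta_*$ be the right-hand side of (3). If $\theta_*<\theta<1$, then $\kappa(d_j,\theta)<c$. For large $n$, Theorem 2 with $d=d_j$ and $\delta=1-\theta$ gives a graph in $\mathcal G_n$ with only $d_j<j$ eigenvalues of modulus greater than $\theta$. So the upper limit is at most $\theta_*$.

Now let $0\le\theta<\theta_*$, so that $\kappa(d_j,\theta)>c$. Suppose that some graph in $\mathcal G_n$ has $|\lambda_j|\le\theta$. Put $\Delta_0=\min\{1-\theta,\sin(\pi/k)\}$. The open discs of radius $\Delta_0$ centred at the points of $\Omega_k$ are disjoint and lie in $\{|z|>\theta\}$. Hence at most $j-1$ of them contain an eigenvalue. Let $Z$ be the set of centres of the other discs. Then $Z$ is non-empty, $1\notin Z$ and $\Delta(Z)\ge\Delta_0$. A subgroup disjoint from $Z$ has at most $j-1$ elements, so $d(Z)\le d_j$. Theorem 1 with $K=j-1$ gives
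$$
\min\{\Delta_0,1/\log n\}=O\big(n^{-1+c/\kappa(d_j,\theta)}\log n\big),
$$
which is false for large $n$. This proves (3).

For the second claim, suppose first that $c<\kappa$. Theorem 1 gives $\Delta(Z)=O(n^{-1+c/\kappa}\log n)$. Conversely, fix $0<a<c/\kappa$ and apply Theorem 2 with $d=d(Z)$ and $\delta=n^{-1+a}$. For large $n$, the resulting graph lies in $\mathcal G_n$, has exactly $k\le K$ eigenvalues of modulus greater than $\theta$, and satisfies $\Delta(Z)=\delta$. If $c>\kappa$, the same construction with $\delta=1-\theta$ gives $\Delta(Z)\ge\min\{1-\theta,\sin(\pi/k)\}$. ∎
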